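# The Price of a Causal Mask on Monarch Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrices let sequence models mix $N$ tokens in sub-quadratic time. Autoregressive models must also be causal, and Monarch Mixer sets aside the obvious remedy, a triangular mask, on the grounds that it is quadratic. We ask what masking a Monarch convolution really costs. We study order-$p$ convolutions with learned factors, which take $\Theta(N^{1+1/p})$ operations unmasked.

In the FFT-like layout of Monarch Mixer, the optimal subtraction-free cost is $\Theta(N^{3/2+1/p})$. This model covers every composition of ordinary GEMMs, elementwise products and prefix sums, so the bottleneck is quadratic only at $p=2$. Even there, subtraction removes it: the exponent is exactly $(\omega+1)/2\le 13/8$, where $\omega$ is the exponent of matrix multiplication. Token-by-token decoding costs $\Theta(N^{3/2+1/(2p)})$, whatever is precomputed.

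These costs depend on which digit of the position each factor mixes. We determine the decoding cost of all $p!$ layouts up to logarithmic factors, and show that the mask is free in exactly one of them. None of the lower bounds uses a hardness assumption.

## 1 Introduction

Long contexts have made fast linear operators a standard way to mix information along a sequence. Monarch Mixer (M2), introduced by Fu et al. [11], uses the operator $\mathbf A=\mathbf M_2\operatorname{diag}(k)\mathbf M_1$, where $\mathbf M_1,\mathbf M_2$ are Monarch matrices [6]. This operator is fast, but it is not causal.

A Transformer becomes causal when the upper triangle of its mixing matrix is set to zero. Fu et al. regard this as a quadratic bottleneck. Their theory avoids it by padding the input and restricting the Monarch factors. Masking would need neither step, and its cost has, to our knowledge, not been determined. We therefore ask: *how many operations does it take to multiply by the lower triangle of a Monarch convolution?*

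The answer depends on the *layout* of the operator. A position has $p$ digits in base $b=N^{1/p}$, and each Monarch factor mixes one of them. In the *Fourier layout*, which is that of the FFT and of M2, the outermost factors mix the most significant digit. In the *natural layout* they mix the least significant digit. The two layouts differ only by a permutation of positions, so they cost the same without a mask.

**Parallel Settings.** In the Fourier layout, a mask multiplies the subtraction-free cost by $\Theta(\sqrt N)$ at every order $p\ge2$. The reason is that the masked operator contains $b$ independent products of $\Theta(\sqrt N)\times\Theta(\sqrt N)$ matrices. At $p=2$ it can also be computed by $3b$ products of $\sqrt N\times\sqrt N$ matrices. Hence the order-2 masked operator can be computed in $N^{3/2+o(1)}$ operations if and only if $\omega=2$. Strassen's algorithm already makes it sub-quadratic, and the bound $\omega\le9/4$ [17] gives $N^{13/8+o(1)}$.

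**Decoding Settings.** A decoder must produce each output before it sees the next input. Here fast matrix multiplication does not help. We give a formula for the decoding cost of every layout. In the Fourier layout at $p=2$ the cost is $\Theta(N^{7/4})$, so decoding takes polynomially more total work than a parallel pass.

**Summary.** Table 1 collects the results. For learned Monarch factors, the cost of the mask comes from the layout, and one permutation removes it.

| Cost | Natural layout | Fourier layout | Fourier layout, $p=2$ |
|---|---|---|---|
| No mask | $\Theta(N^{1+1/p})$ | $\Theta(N^{1+1/p})$ | $\Theta(N^{3/2})$ |
| Masked, subtraction-free | $\Theta(N^{1+1/p})$ | $\Theta(N^{3/2+1/p})$ | $\Theta(N^2)$ |
| Masked, decoding | $\Theta(N^{1+1/p})$ | $\Theta(N^{3/2+1/(2p)})$ | $\Theta(N^{7/4})$ |
| Masked, unrestricted | $\Theta(N^{1+1/p})$ | exponent in $\left[\frac\omega2+\frac1p,\ \frac32+\frac{\omega-1}{2p}\right]$ | $N^{(\omega+1)/2+o(1)}$ |

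*Table 1: Arithmetic cost of one channel, for fixed $p\ge2$.*

## 2 Preliminaries

In this section we fix three measures of cost and some notation.

**Cost Models.** We count binary arithmetic operations over $\mathbb R$ needed to compute $y=\operatorname{tril}(\mathbf A)x$, where $\operatorname{tril}$ zeroes the entries above the diagonal.

- The *unrestricted cost* $C$ is the smallest size of a circuit with gates $+,-,\times$ and real constants. Its inputs are $x$ and the weights of $\mathbf A$.
- The *subtraction-free cost* $C^+$ allows only $+,\times$ and nonnegative constants. The inputs may still take negative values.
- The *decoding cost* $C^{\rm dec}$ treats the weights as fixed. A decoder is a straight-line program with operations $+,-,\times,\div$ and arbitrary real constants, so precomputation is free. It must output each $y_i$ before reading any later input. We take the best decoder for the worst weights.

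Clearly $C\le C^+$. We also have $C^{\rm dec}\le C^+$. Indeed, remove from a subtraction-free circuit all gates that compute zero. Nothing cancels, so a path from $x_j$ to $y_i$ forces $x_j$ to occur in $y_i$. Evaluating each gate just before the first output that needs it then gives a decoder.

**Notation.** We write $[b]=\{0,\dots,b-1\}$ and $N=b^p$, with $b,p\ge2$. For $i=(i_1,\dots,i_p)\in[b]^p$, we write $i_{\ge a}=(i_a,\dots,i_p)$, and similarly for other ranges. A bracketed condition equals $1$ if it holds and $0$ otherwise. Asymptotics are for fixed $p$, except that constants are absolute in bounds that display $p$ as a factor.

## 3 Masked Monarch Convolutions

In this section we define the operator and its layouts, and then give three algorithms.

### 3.1 Monarch Convolutions and Layouts

The weights are a kernel $k(c)$ with $N$ entries and arrays $L_a,R_a$ with $Nb$ entries each, for $1\le a\le p$. The *order-$p$ Monarch convolution* is

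$$
\mathbf A[i,j]=\sum_{c\in[b]^p}k(c)\prod_{a=1}^pL_a(c_{\le a},i_{\ge a})\,R_a(c_{\le a},j_{\ge a}).\tag{1}
$$

The array $R_a$ defines a matrix $\mathbf R_a$ that replaces the digit $j_a$ by $c_a$. Up to a permutation, this matrix is block diagonal with $b\times b$ blocks. Likewise $\mathbf L_a$ replaces $c_a$ by $i_a$. Thus

$$
\mathbf A=\mathbf L_1\cdots\mathbf L_p\operatorname{diag}(k)\,\mathbf R_p\cdots\mathbf R_1,
$$

and an unmasked product takes $O(pNb)$ operations.

A *layout* is a permutation $\pi$ of $\{1,\dots,p\}$. It places index $i$ at time $\sum_a i_ab^{\pi(a)-1}$, and $\operatorname{tril}$ refers to this time order. The natural layout is $\pi(a)=a$. The Fourier layout is $\pi(a)=p+1-a$.

In the Fourier layout, (1) is the sequence mixer of [11, Equation 2]. For $p=2$, both $\mathbf M_1$ and $\mathbf M_2$ have the form $\mathbf{PLPRP}$ used there. Other layouts correspond to the digit permutations in [11, Appendix D.6], with $\mathbf M_2$ shaped like the inverse or transpose of $\mathbf M_1$.

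### 3.2 Algorithms

The first algorithm works in every layout.

**Theorem 1.** *For every layout and every $\varepsilon>0$,*

$$
C^+=O(pbN^{3/2}),\qquad C^{\rm dec}=O\big(N\sqrt{pNb}\big),\qquad C=O\big(N^{3/2+(\omega-1)/(2p)+\varepsilon}\big).
$$

We cut time into chunks of length about $m$. The contribution of the past to one chunk takes one unmasked product. Within the chunks we need individual entries of $\mathbf A$. The useful fact is that $N$ suitably chosen entries cost no more than one unmasked product. Appendix A gives the details.

The second algorithm improves the unrestricted bound at order two.

**Theorem 2.** *For $p=2$ in the Fourier layout, the masked product takes $3b$ products of $b\times b$ matrices and $O(b^3)$ further operations. Hence $C=O(N^{(\omega+1)/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* For each $e\in[b]$, define the $b\times b$ matrices

$$
\begin{aligned}
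B_e[i_2,j_2]&=\sum_{c_2}L_2(e,c_2,i_2)\,k(e,c_2)\,R_2(e,c_2,j_2),\\
X_e[j_2,j_1]&=R_1(e,j_1,j_2)\,x(j_1,j_2),\\
X^<_e[j_2,i_1]&=\sum_{j_1<i_1}X_e[j_2,j_1].
\end{aligned}
$$

The first takes one matrix product, and the third consists of prefix sums. The mask keeps the pairs with $j_1<i_1$, and those with $j_1=i_1$ and $j_2\le i_2$. Therefore

$$
y(i_1,i_2)=\sum_eL_1(e,i_1,i_2)\,\big(B_eX_e^<+\operatorname{tril}(B_e)X_e\big)[i_2,i_1].\qquad\square
$$

The third algorithm shows that the mask can be free.

**Theorem 3.** *In the natural layout, $C^+$, $C$ and $C^{\rm dec}$ are all $O(pNb)$.*

We group the pairs $(i,j)$ by the most significant digit in which they differ. The factors inside that digit contribute only diagonal entries, and the factors outside it do not see the mask. The digit itself is handled by a prefix sum. Every weight occurs in the output, so the bound is optimal for $C$ and $C^+$.

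## 4 Theoretical Analysis: Masking as Matrix Multiplication

In this section we prove lower bounds. We state the results and their main ideas here, and give the proofs in Appendix B.

**Matrix Products Inside the Mask.** Split a time index into two halves, $i=(h,\iota)$ and $j=(h',\jmath)$. In the Fourier layout, the summation index $c$ has just enough room to carry $\iota$ and $\jmath$ to the innermost factor, with one digit $e$ to spare. This lets us realize

$$
\mathbf A[(h,\iota),(h',\jmath)]=\sum_{e\in[b]}U(e,h,\iota)\,B(e,\iota,\jmath)\,V(e,h',\jmath)\tag{2}
$$

for arbitrary arrays $U,B,V$. Without a mask, $h$ and $h'$ can be summed separately. The mask ties them together, and the sum becomes a trace of three matrices.

**Theorem 4.** *In the Fourier layout, $C^+=\Omega(N^{3/2+1/p})$ and $C=\Omega(N^{\omega/2+1/p})$.*

The first bound matches Theorem 1 for every $p$. The second matches Theorem 2 in the exponent.

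**Decoding in Every Layout.** Let $b$ and $m\le N/2$ be powers of two. An aligned time interval of length $m$ is a box in $[b]^p$, with side lengths

$$
n_a=\min\{b,\ \max\{1,\ m/b^{\pi(a)-1}\}\}.
$$

Put $n_{\ge a}=n_a\cdots n_p$ and define

$$
F_{p+1}=1,\qquad F_a=\min\big\{n_{\ge a}^2,\ b\cdot\max\{n_{\ge a},F_{a+1}\}\big\}.\tag{3}
$$

Write $F(m)=F_1$, and let $\Lambda=\max_mF(m)/m$.

**Theorem 5.** *If $b$ is a power of two, then for every order and every layout,*

$$
\tfrac14N\Lambda\ \le\ C^{\rm dec}\ \le\ O(p\log N)\cdot N\Lambda.
$$

*The lower bound holds for Lebesgue-almost all weights.*

The number $F(m)$ plays two roles. An aligned $m\times m$ block of $\mathbf A$ can be applied in $O(pF(m))$ operations, and it has $F(m)$ independent entries. Different blocks share their weights. A decoder cannot exploit this, because it must finish one interval before the next begins.

**Corollary 6.** *For fixed $p$, the decoding cost is $\Theta(N^{3/2+1/(2p)})$ in the Fourier layout and $\Theta(N^{1+1/p})$ in the natural layout. Every layout other than the natural one has $C^+\ge C^{\rm dec}=\Omega(N^{1+3/(2p)})$.*

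The chunking argument of Theorem 1 decodes the lower triangle of any matrix with a linear circuit of size $s\ge N$ in $O(N\sqrt s)$ operations. Corollary 6 shows that Monarch convolutions in the Fourier layout attain this worst case.

**Higher Orders with Subtraction.** For $p\ge3$ in the Fourier layout, we do not determine the exponent of $C$. The next result identifies an obstacle. The *tetrahedron polynomial* of side $n$ is

$$
\sum_{s,t,u,v\in[n]}P(s,t,u)\,Q(v,t,u)\,S(v,t,s)\,T(v,s,u).
$$

**Proposition 7.** *If $C=O(N^\theta)$ for $p=3$ in the Fourier layout, then the tetrahedron polynomial has circuits of size $O(n^{12\theta/5})$.*

Thus any $\theta<5/3$ would beat brute force for counting 4-cliques in 3-uniform hypergraphs, which was achieved only in 2026 [1, 5, 9]. Matching the lower bound of Theorem 4 would give circuits of size $n^{7/2+o(1)}$.

## 5 Related Work

**Causal Structured Operators.** Fu et al. [11] obtain causality by constraining the degrees of the polynomials that define the Monarch factors. Recent spectral and Toeplitz mixers [2, 12] work with ordinary causal convolutions. Our setting contains this case: with DFT factors, $\operatorname{tril}(\mathbf A)$ is Toeplitz and can be decoded in near-linear time [13, 16]. Our lower bounds concern learned factors, which [11] found to help in one of its experiments.

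Masking a low-rank matrix by prefix sums is due to Katharopoulos et al. [15], and chunked versions appear in [7, 14]. We use both ideas in Section 3. The dyadic decoder in Theorem 5 follows relaxed multiplication [13]. Those works use low rank or shift invariance, and a Monarch convolution has neither in general.

**Algebraic Lower Bounds.** We rely on three classical theorems [3, 18, 19], stated in Appendix B. Counting algebraically independent constants is also classical [4, Chapter 5]. Frandsen, Hansen and Miltersen [10] prove related bounds for dynamic algebraic problems, including matrix–vector multiplication. A connection between range restrictions and triangle problems appears in Duraj et al. [8]. What we add is the embedding (2), the block invariant (3), and the algorithms that match them.

## 6 Discussion and Conclusion

We determined the cost of masking a learned Monarch convolution in several models. In the layout of M2, the quadratic bottleneck is real for subtraction-free algorithms at order two. It disappears at higher orders, with subtraction, or with precomputation, although a polynomial overhead remains for subtraction-free algorithms and for decoding. In the natural layout the overhead is a constant factor, with no padding and no constraint on the weights.

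Our results count operations for one channel, and we report no experiments. Changing the layout changes the family of operators, so its effect on model quality remains to be tested. The main open entry in Table 1 is the unrestricted exponent in the Fourier layout for $p\ge3$.

## Appendix

Appendix A proves the remaining upper bounds. Appendix B proves the results of Section 4.

## A Missing Details from Section 3

### A.1 Computing Entries in Bulk

**Lemma 8.** *Let $\psi(i)=(\psi_1(i_1),\dots,\psi_p(i_p))$ for fixed maps $\psi_a:[b]\to[b]$. The $N$ entries $\mathbf A[i,\psi(i)]$ can be computed in $O(pNb)$ subtraction-free operations.*

*Proof.* Put $D_p=k$. For $a=p,\dots,1$, compute

$$
D_{a-1}(c_{<a},i_{\ge a})=\sum_{c_a}L_a(c_{\le a},i_{\ge a})\,R_a(c_{\le a},\psi(i)_{\ge a})\,D_a(c_{\le a},i_{>a}).\tag{4}
$$

This is well defined because $\psi(i)_{\ge a}$ depends only on $i_{\ge a}$. Each step computes $N$ sums of $b$ terms. Unrolling (4) gives $D_0(i)=\mathbf A[i,\psi(i)]$ by (1). $\square$

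### A.2 Proof of Theorem 1

Given a real number $1\le m\le N$, choose integers $0\le r<p$ and $1\le g\le b$ with $m/2\le gb^r\le m$. Divide the values of the $(r+1)$st least significant time digit into consecutive groups of size $g$. The last group may be shorter.

A *chunk* is obtained by fixing one group and all more significant digits. Chunks are time intervals of length at most $m$, and there are at most $4N/m$ of them.

For a chunk $I$, let $x^{<I}$ be $x$ with all entries from the start of $I$ onward set to zero. Then

$$
y_I=(\mathbf Ax^{<I})_I+\operatorname{tril}(\mathbf A[I,I])\,x_I.\tag{5}
$$

The map that sends $i$ to the $u$th element of its chunk acts separately on each digit. In a short chunk, we define missing values arbitrarily and discard the results. So at most $m$ applications of Lemma 8 give all the blocks $\mathbf A[I,I]$.

Formula (5) therefore has three costs:

1. $O(N/m)$ unmasked products, each costing $O(pNb)$;
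2. $O(mpNb)$ operations to form the diagonal blocks;
3. $O(Nm)$ operations to apply them.

Taking $m=\sqrt N$ bounds $C^+$.

For decoding, item 2 is precomputed, and the product for chunk $I$ is performed when $I$ begins. Take $m=\min\{N,\sqrt{pNb}\}$.

For $C$, perform the unmasked products together. If $N/m\ge b$, each $b\times b$ block acts on $O(N/m)$ vectors, at a cost of $O((N/m)b^{\omega-1+\varepsilon})$. There are $2pN/b$ such blocks, so item 1 costs $O((N/m)Nb^{\omega-2+\varepsilon})$ for fixed $p$. Take $m=\sqrt N\,b^{(\omega-3)/2}$, which satisfies $1\le m\le N/b$. The total is $O(N^{3/2}b^{(\omega-1)/2+\varepsilon})$. $\square$

### A.3 Proof of Theorem 3

Compute all the arrays $D_a$ in (4), with $\psi$ the identity. Compute also $w_0=x$ and $w_a=\mathbf R_aw_{a-1}$. For $1\le l\le p$, put

$$
v_l(c_{<l},i_{\ge l})=\sum_{c_l}L_l(c_{\le l},i_{\ge l})\,D_l(c_{\le l},i_{>l})\sum_{j_l<i_l}R_l(c_{\le l},j_l,i_{>l})\,w_{l-1}(c_{<l},j_l,i_{>l}).
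$$

For fixed $(c_{\le l},i_{>l})$, the inner sums for all $i_l$ are the prefix sums of one list of length $b$. Hence $v_l$ costs $O(Nb)$.

In the natural layout, $j$ strictly precedes $i$ exactly when $j_{>l}=i_{>l}$ and $j_l<i_l$ for some $l$. This $l$ is unique. Restrict the sum $\sum_j\mathbf A[i,j]x_j$ to the pairs with a given $l$, and expand it by (1). Summing over $j_{<l}$ gives $w_{l-1}$, and summing over $c_{>l}$ gives $D_l$. Summing next over $j_l$ and $c_l$ gives $v_l$. The remaining sum over $c_{<l}$ applies $\mathbf L_1\cdots\mathbf L_{l-1}$.

Adding the diagonal gives

$$
y=D_0\odot x+v_1+\mathbf L_1\big(v_2+\mathbf L_2(\cdots+\mathbf L_{p-1}v_p)\big),
$$

where $\odot$ is the elementwise product. This takes $O(pNb)$ subtraction-free operations. The other two bounds follow from $C,C^{\rm dec}\le C^+$. $\square$

## B Missing Details from Section 4

### B.1 Background

We use the following results.

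- **Schnorr [18].** Let $f$ have nonnegative coefficients. Suppose that whenever a monomial of $f$ divides the product of two monomials of $f$, it equals one of them. If $f$ has $M$ monomials, then every subtraction-free circuit for $f$ has at least $M-1$ additions.
- **Baur–Strassen [3].** If a polynomial can be computed with $s$ nonscalar multiplications, then all its first partial derivatives can be computed with at most $3s$.
- **Schönhage [19].** For $n\ge2$, the tensor of $b$ independent products of $n\times n$ matrices has rank at least $bn^\omega$. This is a special case of the asymptotic sum inequality.

We also use that the rank of a bilinear map is at most twice its nonscalar complexity [4, Chapter 14].

For asymptotic lower bounds with fixed $p$, we may assume that $b$ is a power of four. To see this, let $b'\in(b/4,b]$ be such a power, and set to zero every weight that has a digit outside $[b']$. This leaves the operator with block size $b'$, in the same relative time order. The other inputs have no effect and can be fixed to generic constants.

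### B.2 Proof of Theorem 4

**The embedding.** Write every digit as two half-digits in base $\sqrt b$, most significant first. An index is then a string of $2p$ half-digits. Split $i=(h,\iota)$ and $j=(h',\jmath)$ into strings of length $p$. In the Fourier layout, time order is the lexicographic order on these pairs.

Let $\iota^-$ be $\iota$ without its last two half-digits, so that $\iota=(\iota^-,i_p)$. We force the summation index in (1) to have the form

$$
c=(e,\ \iota^-,\ \jmath),\qquad e=c_1\text{ arbitrary}.
$$

The three parts have lengths $2$, $p-2$ and $p$. The condition consists of the following equalities.

- For $3\le u\le p$, half-digit $u$ of $c$ equals half-digit $u+p-2$ of $i$.
- For $p<u\le2p$, half-digit $u$ of $c$ equals half-digit $u$ of $j$.

Let $a=\lceil u/2\rceil$. An equality of the first kind involves only $c_a$ and $i_{\ge a}$, so we put its indicator into $L_a$. One of the second kind involves only $c_a$ and $j_a$, so we put its indicator into $R_a$. Each factor is the product of the indicators assigned to it, and $k=1$.

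Finally, multiply $L_1(e,i)$ by $U(e,h,\iota)$ and $R_1(e,j)$ by $V(e,h',\jmath)$. Multiply $L_p(c,i_p)$ by $B(e,\iota,\jmath)$, which is possible because $(c,i_p)$ determines $(e,\iota,\jmath)$. Now (1) becomes (2), and every weight is $0$, $1$ or a variable.

**The masked sum.** Let $n=\sqrt N/2$. Keep only the first $n$ values of $h,h',\jmath$ and the last $n$ values of $\iota$, setting all other variables to zero. Then $\jmath<\iota$ always, so the mask keeps exactly the terms with $h'\le h$. With $x$ the all-ones vector,

$$
\Phi:=\sum_iy_i=\sum_e\sum_{h'\le h}\sum_{\iota,\jmath}U(e,h,\iota)\,B(e,\iota,\jmath)\,V(e,h',\jmath).
$$

Let $\Delta$ be the part of $\Phi$ with $h'=h$. It has $bn^3$ monomials.

**Subtraction-free circuits.** Assign the grade $h$ to $U(e,h,\iota)$, the grade $-h'$ to $V(e,h',\jmath)$, and the grade $0$ to $B$. The lowest-grade part of $\Phi$ is $\Delta$.

The lowest-grade part of a product is the product of the lowest-grade parts. For a sum without cancellation, it is one of the two parts or their sum. Hence deleting wires turns a subtraction-free circuit for $\Phi$ into one for $\Delta$.

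Any two variables of a monomial of $\Delta$ determine $(e,h,\iota,\jmath)$. If one monomial divides the product of two monomials, then two of its three variables lie in the same factor, and it equals that factor. Schnorr's theorem therefore gives

$$
C^++N\ge bn^3-1,
$$

so $C^+=\Omega(bN^{3/2})$.

**Unrestricted circuits.** Substitute

$$
V(e,h',\jmath)=W(e,h',\jmath)-W(e,h'-1,\jmath),\qquad W(e,-1,\jmath)=0.
$$

The sum over $h'\le h$ telescopes, so $\Phi$ becomes $\Delta$ with $W$ in place of $V$. This uses no new nonscalar multiplication.

The derivatives with respect to the variables $U(e,h,\iota)$ are

$$
\sum_\jmath B(e,\iota,\jmath)\,W(e,h,\jmath).
$$

These are the entries of $b$ independent products of $n\times n$ matrices. By Baur–Strassen, that bilinear map has rank at most $6C$. Schönhage's inequality gives $6C\ge bn^\omega$. $\square$

### B.3 Proof of Theorem 5

We first show that the costs of disjoint time intervals add up.

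**Lemma 9.** *Let $I_1,I_2,\dots$ be disjoint time intervals. Suppose that $\operatorname{tril}(\mathbf A)[I_u,I_u]$ contains $d_u$ entries that are algebraically independent over $\mathbb Q$. Then every decoder uses at least $\frac12\sum_ud_u$ operations.*

*Proof.* Consider the segment of the program from the reading of the first input of $I_u$ to the production of its last output. Let $s_u$ be its number of operations. These segments are disjoint.

Fix all earlier inputs to real values for which no divisor in the program becomes identically zero. Every operand that enters the segment from outside, other than the inputs $x_{I_u}$, is now a real number. There are at most $2s_u$ of them. Let $K$ be the field they generate over $\mathbb Q$.

Every value computed in the segment lies in $K(x_{I_u})$. An output is such a value, an input, or a number fixed before the segment. It is also an affine function of $x_{I_u}$, so in each case its linear coefficients lie in $K$. These coefficients are the entries of $\operatorname{tril}(\mathbf A)[I_u,I_u]$. Hence $d_u\le\operatorname{trdeg}K\le2s_u$. $\square$

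Next we establish the two roles of $F$.

**Lemma 10.** *Let $I$ and $J$ be aligned time intervals of length $m$.*

1. *For all weights, after precomputation, $\mathbf A[I,J]$ can be applied in $O(pF(m))$ operations.*
2. *There is a set of $F(m)$ positions in $I\times J$ on which $\mathbf A$ can take arbitrary prescribed values.*

*Proof.* Write $I=I_1\times\dots\times I_p$ and $J=J_1\times\dots\times J_p$, with $|I_a|=|J_a|=n_a$.

For fixed $c_{<a}$, let $A^{(a)}$ be the operator formed by the kernel and the factors $a,\dots,p$, restricted to $I_{\ge a}\times J_{\ge a}$. Suppressing $c_{<a}$, we have

$$
A^{(a)}[i_{\ge a},j_{\ge a}]=\sum_{c_a\in[b]}L_a(c_a,i_{\ge a})\,A^{(a+1)}_{c_a}[i_{>a},j_{>a}]\,R_a(c_a,j_{\ge a}).\tag{6}
$$

The $b$ terms use disjoint sets of weights. Also $A^{(p+1)}$ is a kernel entry, and $A^{(1)}=\mathbf A[I,J]$.

*Part 1.* We may store $A^{(a)}$ as a dense matrix, or apply it through (6). The resulting costs satisfy $T_{p+1}=1$ and

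$$
T_a\le\min\{2n_{\ge a}^2,\ 4bn_{\ge a}+bT_{a+1}\}.
$$

Downward induction using (3) gives $T_a\le(4(p+1-a)+2)F_a$.

*Part 2.* Identify both $I_a$ and $J_a$ with the group $\mathbb F_2^{\log_2n_a}$. The positions of $A^{(a)}$ then form a group $G_a$ of size $n_{\ge a}^2$.

Call a set of positions *realizable* if $A^{(a)}$ can take arbitrary values there and vanish elsewhere. Translating a set of positions only relabels each digit of $i$ and of $j$, and the weights can be relabeled accordingly. So translates of realizable sets are realizable, using the same number of terms of (6).

We show by downward induction that $G_a$ has a realizable subgroup $P_a$ of size $F_a$. This is clear for $a=p+1$. For $a\le p$, a single term of (6) realizes each of the following subgroups.

- The subgroup with $i_a=j_a=0$ and $(i_{>a},j_{>a})\in P_{a+1}$ has size $F_{a+1}$. Take $L_a=[i_a=0]$ and $R_a=[j_a=0]$, and use the inductive hypothesis.
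- The subgroup with $j_a=0$ and $i_{>a}=j_{>a}$ has size $n_{\ge a}$. Make the inner operator the identity by taking $k=1$, $L_d=[c_d=i_d]$ and $R_d=[c_d=j_d]$ for $d>a$, with group elements labeled by $[n_d]$. Take $R_a=[j_a=0]$, and put the prescribed values in $L_a$.

Let $Q$ be the larger of these two subgroups. Since $b$ is a power of two, $Q$ lies in a subgroup $P_a$ of size

$$
\min\{|G_a|,\ b|Q|\}=F_a.
$$

This subgroup is a disjoint union of at most $b$ cosets of $Q$. Realize each coset with its own term of (6), and set the remaining terms to zero. $\square$

*Proof of Theorem 5.* For each power of two $m\le N/2$, divide time into aligned intervals of length $2m$. Write $J$ for the earlier half of such an interval and $I$ for the later half. Over all $m$, the blocks $I\times J$ partition the strict lower triangle.

For the upper bound, add $\mathbf A[I,J]x_J$ to accumulators for $y_I$ as soon as $J$ has been read. By Lemma 10, all blocks of size $m$ together cost $O(pNF(m)/m)$. There are $\log_2N$ sizes, and the diagonal costs $O(N)$.

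For the lower bound, fix an $m$ that attains $\Lambda$. The entries of $\mathbf A$ are polynomials in the weights with integer coefficients. The $F(m)$ entries supplied by Lemma 10 take arbitrary values, so they are algebraically independent as polynomials.

Now choose all weights algebraically independent over $\mathbb Q$, as almost every choice is. Then each of the $N/(2m)$ intervals of length $2m$ contains $F(m)$ algebraically independent entries below the diagonal. Lemma 9 gives

$$
C^{\rm dec}\ge\frac12\cdot\frac N{2m}\,F(m)=\frac{N\Lambda}4.\qquad\square
$$

### B.4 Proof of Corollary 6

The upper bounds are Theorems 1 and 3. For the lower bounds, we take $b$ to be a power of four and evaluate $\Lambda$.

**Fourier layout.** We claim that

$$
F_a=\min\{n_{\ge a}^2,\ b^{p-a+2}\}\qquad(1\le a\le p).
$$

For $a=p$, both sides equal $n_p^2$. Let $a<p$. If $n_a>1$, then all later sides equal $b$, so $F_{a+1}=b^{p-a+1}\ge n_{\ge a}$. If $n_a=1$, then $n_{\ge a}=n_{\ge a+1}\le F_{a+1}$. In both cases the claim follows from (3).

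Thus $F(m)=\min\{m^2,Nb\}$. Taking $m=\sqrt{Nb}\le N/2$ gives $\Lambda=\sqrt{Nb}$.

**Natural layout.** For $m=b$ we have $n_1=b$, and all other sides equal $1$. So $F(b)=b^2$ and $\Lambda\ge b$.

**Other layouts.** Put $\rho_d=F_d/n_{\ge d}$ and $\rho_{p+1}=1$. Recurrence (3) becomes

$$
\rho_d=\min\big\{n_{\ge d},\ \max\{b,\ b\rho_{d+1}/n_d\}\big\}.
$$

Since $\rho_{d+1}\le n_{\ge d}$ and $n_d\le b$, we have $\rho_d\ge\rho_{d+1}$.

A layout other than the natural one has indices $a<a'$ with $\pi(a)>\pi(a')$. Take $m=b^{\pi(a)-1/2}$, so that $n_a=\sqrt b$ and $n_{a'}=b$. Then $\rho_{a+1}\ge\rho_{a'}\ge b$ and $n_{\ge a}\ge b^{3/2}$. Hence

$$
\Lambda\ge\rho_1\ge\rho_a\ge b^{3/2}.
$$

Theorem 5 gives the three lower bounds. $\square$

### B.5 Proof of Proposition 7

Let $n=\lfloor b/2\rfloor$. For each $e\in[b]$, take arrays $P_e,Q_e,S_e,T_e$ on $[n]^3$, extended by zero. Label $n$ values of $i_3$ by $u\in[n]$ and $n$ values of $j_3$ by $s\in[n]$. Set the weights at unlabeled values to zero. With $c_1=e$, take $k=1$ and

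$$
\begin{aligned}
L_1&=P_e(i_1,i_2,u),&L_2&=Q_e(c_2,i_2,u),&L_3&=T_e(c_2,c_3,u),\\
R_1&=[j_1=s],&R_2&=S_e(c_2,j_2,s),&R_3&=[c_3=s].
\end{aligned}
$$

Compute $\sum_iy_i$ twice, with $x$ the all-ones vector.

- In the first run, use the labels $i_3=n+u$ and $j_3=s$. The mask keeps the terms with $(j_1,j_2)\le(i_1,i_2)$ in lexicographic order.
- In the second run, use $i_3=u$ and $j_3=n+s$. The mask keeps the terms with $(j_1,j_2)<(i_1,i_2)$.

The difference consists of the terms with $(j_1,j_2)=(i_1,i_2)$. Writing $t=i_2$ and $v=c_2$, it equals

$$
\sum_{e\in[b]}\ \sum_{s,t,u,v\in[n]}P_e(s,t,u)\,Q_e(v,t,u)\,S_e(v,t,s)\,T_e(v,s,u).
$$

A tetrahedron polynomial of side $n\lfloor b^{1/4}\rfloor$ splits into at most $b$ such polynomials of side $n$. It therefore has a circuit of size $2C+O(N)=O(b^{3\theta})$. Its side is $\Theta(b^{5/4})$, which gives the exponent $12\theta/5$. $\square$
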